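# One Bit per Lie: Imperfect Advice in Bounded Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the imperfect advice model, a deterministic online algorithm asks $k$ adaptive yes/no queries about its input, and an unknown number $\eta$ of the answers are false. Angelopoulos and Kamali analyzed three problems in this model through Rényi-Ulam games, under a tolerance $\eta\le H\le k/2$. We give nearly matching bounds for all *bounded task systems*, a class that includes paging, list update, server problems of bounded diameter and finite metrical task systems. We allow arbitrary queries, and an additive constant that is linear in $k$.

In this setting a lie costs one bit, even if almost all answers are lies. For every $H\le k$, the optimal competitive ratio is at least the optimal ratio with $k-H$ perfect bits, and at most twice that ratio. The tolerance can also be removed. A single algorithm comes within a factor $1+\varepsilon$ of the optimal ratio with $j$ perfect bits whenever $j+2\log(j+2)+O(\log(2/\varepsilon))$ answers are true, simultaneously for all $j$. A logarithmic overhead is necessary: up to an additive constant, the overheads attainable in all bounded systems are exactly those that satisfy Kraft's inequality. The main tool is a fault-tolerance theorem for parallel online computation.

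**Keywords** Online computation, advice complexity, noisy queries, task systems, fault tolerance.

## 1 Introduction

Competitive analysis [22] measures the price of not knowing the future. It is natural to ask how quickly this price falls when some information about the input is available, and how reliable the information has to be.

*Advice complexity* [8, 13] addresses the first question. The algorithm receives a number of correct bits about the input, and one studies the competitive ratio as a function of that number. This model has a general theory. For example, sublinear advice and randomization are equally powerful in finite task systems [19].

Algorithms with *predictions* [18, 20] address the second question, but usually do not limit the amount of information. The *untrusted advice* model [2] limits it, and evaluates the algorithm when the advice is either entirely correct or entirely adversarial. Other models supply a piece of advice with each request and corrupt it at random [12, 14].

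### 1.1 Task systems with imperfect advice

The *imperfect advice* model [1, 3, 4] covers the range between correct and adversarial advice. An *algorithm with $k$ queries* first asks $k$ yes/no questions about the input $\sigma$, each chosen after the previous answers are known. If the answers form the string $y\in\{0,1\}^k$, it then runs a deterministic online algorithm $A_y$. It has *ratio $c$ at error $\eta$* if there is a constant $\alpha$ such that
$$A_y(\sigma)\le c\cdot \mathrm{OPT}(\sigma)+\alpha$$
whenever $y$ contains at most $\eta$ false answers about $\sigma$. The number $k$ does not depend on $\sigma$.

Angelopoulos and Kamali [1] obtained upper and lower bounds in this model for time-series search, online bidding and fractional knapsack. Their algorithms fix a tolerance $H\le k/2$ and locate a parameter of the input by playing a Rényi-Ulam game. Such a game can distinguish at most $2^k/\sum_{i\le H}\binom ki$ values [21], and it cannot distinguish three values once $H\ge k/3$ [6]. Their work raises two questions. What is imperfect advice worth for a general online problem? And can one algorithm be near-optimal at every error, with no tolerance fixed in advance?

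We answer both for the following class. A *task system* has a set of states, an initial state, a set of requests, and a cost $\mathrm{cost}(s,r,t)\in[0,\infty]$ for serving request $r$ while going from state $s$ to state $t$. We call it *bounded* if, after scaling all costs by a common factor,

- **(B1)** $\mathrm{cost}(s,r,t)\le \mathrm{cost}(s',r,t)+1$ for all $s,s',r,t$; and
- **(B2)** for all $s$ and $r$ there is a state $t$ with $\mathrm{cost}(s,r,t)\le 1$.

The sets of states and requests may be infinite. Examples are paging, the server problem on any metric space of bounded diameter, and list update and binary search trees on a fixed set of items. Metrical task systems on finitely many states [9] are covered as well. There, one subtracts from each task its smallest entry, which lowers the online and offline costs equally.

Let $c(N)$ be the infimum of the ratios $c\ge1$ attainable by the best of $N$ deterministic online algorithms. Thus $c(2^j)$ is the optimal ratio with $j$ perfect advice bits. We assume throughout that $c(1)<\infty$. Let $\mathrm{Cr}(k,H)$ be the infimum of the ratios $c\ge 1$ attainable with $k$ queries at error $H$. A responder may answer 0 to the first $H$ queries and tell the truth afterwards, which leaves $2^{k-H}$ possible algorithms. Hence
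$$\mathrm{Cr}(k,H)\ \ge\ c(2^{k-H}).\tag{1}$$
We write $\log$ for the binary logarithm, and $(z)_+$ for $\max\{z,0\}$.

### 1.2 Contribution

We show that the elementary bound (1) is nearly tight in every bounded task system and at every error. The algorithm does almost as well as if it had been told which answers are false.

Section 2 introduces a game in which the questioner has to avoid bad outcomes, and need not identify anything. As a warm-up, Section 3 applies this game to paging with a cache of size $K$. One algorithm has ratio $O(K/2^{k-\eta}+\log K)$ at every error $\eta$, and this is optimal. Section 4 treats all bounded task systems and proves that
$$c(2^{k-H})\ \le\ \mathrm{Cr}(k,H)\ \le\ (1+2^{-s})\,c(2^{k-H-s})\qquad\text{for all integers } 0\le s\le k-H .$$

Section 5 contains the main results, again for all bounded systems. We first construct arbitrarily large families of online algorithms in which, on every input and for every $N$, all but $O(N/\varepsilon^3)$ members are within ratio $(1+\varepsilon)c(N)$ (Theorem 7). This gives an algorithm with no tolerance parameter. It has ratio $(1+\varepsilon)c(2^j)$ whenever $j+s_j+O(\log(2/\varepsilon))$ answers are true, for any prescribed overheads with $\sum_j2^{-s_j}\le1$. It also has ratio $(1+\varepsilon)c(1)$ whatever the answers are (Theorem 8). If the series diverges, then in some bounded system these overheads do not suffice even for a constant-factor approximation (Theorem 9).

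The results are information-theoretic. The queries are arbitrary subset queries, whereas the algorithms of [1] use comparisons, and our algorithms simulate $2^k$ others. The additive constants are linear in $k$. Theorem 6 shows that neither this growth nor adaptivity can be dispensed with.

Several ingredients come from earlier work. The link between imperfect advice and faulty processors is due to [1], where it yields a lower bound for bidding; here it yields upper bounds. The questioner's strategy is the weighted halving algorithm [5, 17] with the roles reversed. Converting advice into an average over algorithms by multiplicative weights and phases follows Blum and Burch [7] and Mikkelsen [19]. Cosson and Massoulié [11] study teams of algorithms with small *average* cost. Theorem 7 differs in that it controls the $N$-th *largest* cost, for all $N$ at once.

## 2 Avoidance games with a lying responder

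Our first game uses the string of answers itself as the output.

**Avoid$(k)$ game:** A function $\mu:\{0,1\}^k\to[0,\infty)$ is hidden. The questioner asks $k$ adaptive queries and receives the answers $y\in\{0,1\}^k$. The aim is to make $\mu(y)$ small.

**Theorem 1.**

*(a) There is a strategy, independent of $\eta$, such that $\mu(y)\le 2^{\eta-k}\sum_z\mu(z)$ whenever $y$ contains $\eta$ false answers.*

*(b) Let $d_1,\dots,d_m\in\{0,\dots,k\}$ satisfy $\sum_i2^{-d_i}\ge1$. There are a set $I\subseteq\{1,\dots,m\}$ and strings $y_i\in\{0,1\}^k$, for $i\in I$, with the following property. For every questioner and every hidden object, some $y_i$ contains at least $d_i$ true answers.*

*Proof.* (a) For a prefix $u$, let $\mu(u)$ be the total weight of the strings that extend $u$. After receiving the answers $u$, ask whether $\mu(u1)<\mu(u0)$, where the answer 1 means yes. A true answer at least halves the weight of the current prefix. A false answer does not increase it.

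(b) Add the numbers $2^{-d_i}$ in non-increasing order. Each partial sum is a multiple of the next term, so some partial sum equals 1. Let $I$ index its terms. By Kraft's theorem there is a complete prefix code with words $u_i$ of lengths $d_i$, for $i\in I$. Let $y_i$ be $u_i$ padded with zeros. The entirely truthful answer string begins with some $u_i$, and the first $d_i$ answers in $y_i$ are then true. ∎

We will take $\mu(y)$ to measure how badly $A_y$ performs on $\sigma$. A query about $\mu$ is then a query about $\sigma$. What remains is to design $2^k$ algorithms whose total excess cost is essentially independent of $k$. The next game is a first tool for this.

**Balance$(k,\Lambda,E)$ game:** There are $2^k$ processors. In each round, a player gives every processor $a$ a weight $w_a\in[0,1]$. An adversary then chooses losses $\ell_a\in[0,\Lambda]$ and a benchmark $g\in[0,\Lambda]$, subject to
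$$\sum_a w_a\ell_a\ \le\ g\sum_a w_a+E,\tag{2}$$
where $E\ge0$. Let $L_a$ be the accumulated loss of $a$, and let $G$ be the accumulated benchmark.

**Lemma 2 (Appendix).** *For every $\varepsilon\in(0,1]$ there is $B=O((k+1)\Lambda/\varepsilon)$ such that the player can ensure, after every number $t$ of rounds,*
$$\sum_a\big(L_a-(1+\varepsilon)G-B\big)_+\ \le\ (1+\varepsilon)Et+B .$$

Name the processors by the strings in $\{0,1\}^k$, and let $\mu(a)$ be the summand above at the end of the input. By Theorem 1(a), answers with $\eta$ lies select a processor $y$ with
$$L_y\ \le\ (1+\varepsilon)\big(G+2^{\eta-k}Et\big)+2B.\tag{3}$$

## 3 A warm-up: Paging

In paging, a cache holds $K\ge2$ pages. A requested page must be brought into the cache if it is absent, at cost 1. All algorithms start with the same full cache. Let $h_K=1+\frac12+\dots+\frac1K$. With $b$ perfect bits, ratio $O(K/2^b+b)$ is attainable [8]. No algorithm with sublinear advice has ratio below $h_K$ [19].

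**Theorem 3.** *For every $k$ and $\varepsilon\in(0,1]$, there is a paging algorithm with $k$ queries whose cost, for every number $\eta$ of false answers, is at most*
$$(1+\varepsilon)\Big(\frac{K}{2^{k-\eta}}+2h_K\Big)\mathrm{OPT}+O\big((k+1)Kh_K/\varepsilon\big).$$
*No algorithm with $k$ queries has ratio less than $\max\{K/2^{k-\eta},h_K\}$ at error $\eta$.*

*Proof.* Split the input greedily into maximal phases with at most $K$ distinct pages. Every processor runs a marking algorithm, so all processors have the same cache when a phase starts. Call the pages of this cache *old* and the others *new*. If there are $t$ phases, with $m_1,\dots,m_t$ new pages requested, then the standard bounds [15, 22] give
$$t\le \mathrm{OPT}+1\qquad\text{and}\qquad m_1+\dots+m_t\le2\,\mathrm{OPT}.$$

Each phase is a round of the Balance game. Consider a phase with $m$ new pages, and with weights of total $W$. Let $U$ be the current set of old pages not yet requested in the phase. The *load* of a page in $U$ is the total weight of the processors that do not hold it. Upon a request, the faulting processors act one after another. Each evicts a page of least load among the pages of $U$ that it holds.

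No processor misses more than $m$ pages of $U$, so the loads sum to at most $mW$. A processor that faults on the $i$-th distinct page of the phase holds $K-i+1$ pages of $U$. By induction on $i$, once that page has been served, every load is at most $mW/(K-i+1)+1$.

The first request to an old page has weighted cost equal to its load, and all loads are initially zero. The first request to a new page has weighted cost $W$. Therefore
$$\sum_aw_a\ell_a\ \le\ mW+\sum_{i=1}^{K-1}\Big(\frac{mW}{K-i+1}+1\Big)\ \le\ mh_KW+K .$$
This is (2) with $g=mh_K$, $E=K$ and $\Lambda=Kh_K$. The upper bound follows from (3).

For the lower bound, take any $N$ algorithms, and $K+1$ pages that include the initial cache. Cycle through the algorithms, each time requesting a page that the current one misses. After $n$ requests each has paid at least $\lfloor n/N\rfloor$, while $\mathrm{OPT}\le\lceil n/K\rceil$. Thus $c(N)\ge K/N$. We also have $c(N)\ge h_K$ by [19], and (1) completes the proof. ∎

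### 3.1 Comparing the bounds

The two bounds differ by a factor of at most $3(1+\varepsilon)$. When $2^{k-\eta}=o(K/\log K)$, they differ by a factor $1+\varepsilon+o(1)$. In particular, $\lceil\log K\rceil$ true answers suffice for ratio $O(\log K)$, however many lies surround them.

## 4 Bounded task systems

### 4.1 Upper bound

We divide the input into phases, and replace the marking algorithms by a team that is good on average in every phase.

Let $\mathrm{OPT}^*(\sigma)$ be the optimal cost when the initial state can be chosen freely. For $T>0$, a *$T$-phase* is a non-empty sequence all of whose proper prefixes have $\mathrm{OPT}^*<T$. We split the input online, ending a phase as soon as its $\mathrm{OPT}^*$ reaches $T$. The number $t$ of phases then satisfies
$$Tt\le \mathrm{OPT}+T.\tag{4}$$
By (B2), every $T$-phase has $\mathrm{OPT}^*\le T+1$. By (B1), any concatenation of $t$ such phases has $\mathrm{OPT}\le t(T+2)$.

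A *routine* is a deterministic online algorithm with its own initial state. Its *loss* on a phase is $(\text{its cost}+1)/T$. By (B1), a processor in any state can follow a routine during a phase and pay at most $T$ times this loss.

**Lemma 4 (Appendix).** *In a bounded task system, let $c>c(N)$. For all sufficiently large $T$ and every integer $Q\ge1$, there is a list of $Q$ routines, at most $N$ of them distinct, whose average loss on every $T$-phase is at most $c\,(1+(N-1)/Q)$.*

We call such a list a *team*.

**Theorem 5.** *Fix a bounded task system, $N\ge1$ and $\varepsilon\in(0,1]$. There is a constant $\alpha$ such that, for every $k$, some algorithm with $k$ queries has cost at most*
$$(1+\varepsilon)\Big(1+\frac{N-1}{2^{k-\eta}}\Big)c(N)\cdot\mathrm{OPT}+\alpha(k+1)$$
*for every number $\eta$ of false answers.*

*Proof.* Apply Lemma 4 with $c$ close to $c(N)$ and $Q$ large, so that the average loss is at most $\gamma=(1+\varepsilon)c(N)$. Let $u_i>0$ be the relative frequencies of the distinct routines in the team. Each of them has loss at most $\Lambda=Q\gamma$.

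Treat each phase as a round of the Balance game. Given weights of total $W$, give routine $i$ the capacity $u_i(W+N-1)$. Assign the processors one by one to routines that still have room for their weight.

This always succeeds. If a processor of weight $w\le1$ fitted nowhere, the weight already assigned would exceed $W+N-1-Nw\ge W-w$, which is impossible.

The weighted loss is therefore at most $\gamma(W+N-1)$. This is (2) with $g=\gamma$ and $E=\gamma(N-1)$. The selected processor pays at most $TL_y$. The claim follows from (3) and (4), after rescaling $\varepsilon$. ∎

### 4.2 Lower bounds

The main lower bound is (1). The following theorem shows that the qualifications in Theorem 5 are needed.

**Theorem 6 (Appendix).**

*(a) There is a two-state bounded system with $c(2)\le3/2$ and $\mathrm{Cr}(k,k-1)\ge5/3$ for all $k\ge2$. Thus (1) is not always an equality.*

*(b) Fix $K$, $c<K$ and $\tau\in(1/2,1]$. A paging algorithm with $k$ queries and ratio $c$ at error $\lfloor\tau k\rfloor$ has additive constant $\Omega(k)$.*

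*(c) If the queries are non-adaptive, the ratio at any error $\eta\ge\lfloor k/2\rfloor$ is at least $c(2)$. For paging, this is at least $K/2$.*

Part (b) also explains why the counting arguments for Rényi-Ulam games do not contradict Theorem 5. They do apply to short inputs, but there they only affect the additive constant.

### 4.3 Comparing the bounds

Take $N=2^{k-H-s}$ in Theorem 5 and let $\varepsilon\to0$. Together with (1), this gives
$$c(2^{k-H})\ \le\ \mathrm{Cr}(k,H)\ \le\ (1+2^{-s})\,c(2^{k-H-s}).$$
For $s=0$, the bounds are within a factor of 2 for all $k$ and $H$.

The inequality also answers, for bounded systems, the resource augmentation question of [1]. For any error fraction $\tau<1$, it suffices to ask $\lceil(j+s)/(1-\tau)\rceil$ queries in order to match $j$ perfect bits within a factor $1+2^{-s}$. The corresponding result of [1], for time-series search and bidding, requires $\tau<1/3$.

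## 5 Removing the tolerance parameter

The algorithm of Theorem 5 is tuned to one value of $N$. A small $N$ wastes true answers, and a large $N$ performs poorly when few answers are true. To adapt to the error, we need one family of processors that serves all values of $N$. The difficulty is that optimal teams of different sizes may have no members in common.

### 5.1 Fault-tolerant families

**Theorem 7 (Appendix).** *Fix a bounded task system and $\varepsilon\in(0,1]$. There is a constant $\alpha$ such that, for every $p\ge1$, there are $p$ deterministic online algorithms with the following properties on every input.*

*(i) All of them have cost at most $(1+\varepsilon)c(1)\cdot\mathrm{OPT}+\alpha\log(2p)$.*

*(ii) For every $N\ge1$, fewer than $2^{17}N/\varepsilon^3$ of them have cost greater than $(1+\varepsilon)c(N)\cdot\mathrm{OPT}+\alpha\log(2p)$.*

In the language of [1], the algorithms run in parallel and an adversary declares some processors faulty. As long as $2^{17}N/\varepsilon^3$ processors survive, the best survivor nearly matches an optimal fault-free system of $N$ processors. The number of faults need not be known, and it does not affect the ratio.

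*Proof outline.* Each processor keeps track of its average loss. In each phase it joins the smallest team whose guarantee is noticeably below this average. The processors that join a team are sorted by average loss and receive its routines in cyclic order.

A large group of expensive processors therefore improves on average, so only a few can remain expensive. To prove this, we use a potential that grows like the square root of the average loss above a threshold, and decays exponentially below it. The square root makes the rounding errors of the different teams form a geometric series. The full proof is in the Appendix.

### 5.2 Upper bound

**Theorem 8.** *Fix a bounded task system and $\varepsilon\in(0,1]$, and let $b=\lceil3\log(1/\varepsilon)\rceil+17$. Let $s_0,s_1,\dots$ be non-negative integers with $\sum_j2^{-s_j}\le1$. There is a constant $\alpha$ such that, for every $k$, one algorithm with $k$ queries has both of the following guarantees.*

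*(i) Its cost is always at most $(1+\varepsilon)c(1)\cdot\mathrm{OPT}+\alpha(k+1)$.*

*(ii) For every $j$, if at least $j+s_j+b$ answers are true, its cost is at most $(1+\varepsilon)c(2^j)\cdot\mathrm{OPT}+\alpha(k+1)$.*

*Proof.* Take the family of Theorem 7 with $p=2^k$, indexed by $\{0,1\}^k$. Part (i) is immediate.

For an input $\sigma$, let $B_j$ be the set of members that violate the cost bound in (ii) for the index $j$. By Theorem 7, $|B_j|<2^{j+b}$. Define
$$\mu(y)=\sum_{j:\,y\in B_j}2^{-(j+s_j+b)} .$$
Then $\sum_y\mu(y)<\sum_j2^{-s_j}\le1$.

Ask the queries of Theorem 1(a). If at least $j+s_j+b$ answers are true, the answer string satisfies $\mu(y)<2^{-(j+s_j+b)}$. Hence $y\notin B_j$. ∎

### 5.3 Lower bound

The condition on $(s_j)$ says that these numbers are the lengths of a prefix code for $j$. It cannot be avoided, even if $1+\varepsilon$ is relaxed to an arbitrary constant.

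**Theorem 9.** *Let $C\ge1$, and let $s_0,s_1,\dots$ be non-negative integers with $\sum_j2^{-s_j}=\infty$. There is a bounded task system, with finitely many states and requests, in which the following holds for all large $k$. No algorithm with $k$ queries has ratio $C\cdot c(2^j)$ at error $k-j-s_j$ simultaneously for all $j$ with $j+s_j\le k$.*

*Proof.* Choose an integer $q$ with $2^q\ge4C^2$. Then choose $J$ with $\sum_{j=q+1}^J2^{-s_j}\ge2^{q+1}$, and let $m=2^J$. The states are $1,\dots,m$. A request is a permutation $r$ of the states, and
$$\mathrm{cost}(s,r,t)=1/\sqrt{r(s)} .$$
Thus the algorithm pays for its current state and then moves for free. The system is bounded, and every input of length $n$ satisfies $n/\sqrt m\le\mathrm{OPT}\le n/\sqrt m+1$.

If $N\le m$ algorithms occupy distinct states, their average cost per request is at most $\frac1N\sum_{i\le N}i^{-1/2}\le2/\sqrt N$. Hence
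$$c(2^j)\le2\sqrt{m/2^j}\qquad\text{for } j\le J.\tag{5}$$

For $q<j\le J$ and $2^{j-q-1}\le i<2^{j-q}$, set $d_i=j+s_j$. Then
$$\sum_i2^{-d_i}=2^{-q-1}\sum_{j=q+1}^J2^{-s_j}\ \ge\ 1 .$$
Let $k\ge\max_id_i$, and take the strings $y_i$, $i\in I$, of Theorem 1(b).

Given an algorithm with $k$ queries, we build an input as follows. Each request ranks first the states currently occupied by the algorithms $A_{y_i}$, in increasing order of $i$ and skipping repetitions. The state of $A_{y_i}$ thus has rank at most $i$. On the first $n$ requests, $A_{y_i}$ pays at least $n/\sqrt i$, for all $i\in I$ at once.

For every $n$, some $y_i$ contains at least $d_i$ true answers about this input of length $n$. Some index $i$ does so for infinitely many $n$. For the corresponding $j$, the ratio at error $k-j-s_j$ is therefore at least
$$\sqrt{m/i}\ >\ \sqrt{m\,2^{q-j}}\ \ge\ 2C\sqrt{m/2^j}\ \ge\ C\cdot c(2^j),$$
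where the last step uses (5). ∎

### 5.4 Comparing the bounds

Theorems 8 and 9 match. Up to an additive constant, the overheads $(s_j)$ are attainable in all bounded systems if and only if $\sum_j2^{-s_j}$ converges. For example, $s_j=\lceil2\log(j+2)\rceil$ is attainable, whereas $\log(j+1)+O(1)$ is not. Particular systems can do better, as Theorem 3 shows for paging.

Theorem 8 also turns any perfect-advice bound for a bounded system into a robust imperfect-advice bound. If one value of $j$ matters most, we may choose $s_j=1$ for that value. In the two examples below, the additive constant depends on the metric space or the list.

- **Metrical task systems on $n$ states.** Here $c(1)\le2n-1$ [9], and $\lceil2\log n\rceil$ perfect bits give ratio $O(\log^2n)$ [11, Corollary 1.4]. Hence one algorithm is always $(1+\varepsilon)(2n-1)$-competitive. It is $O(\log^2n)$-competitive once $2\log n+O(\log(2/\varepsilon))$ answers are true.
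- **List update.** Here $c(1)\le2$ [22] and $c(4)\le5/3$ [10]. Hence one algorithm is always $(2+\varepsilon)$-competitive. It is $(5/3+\varepsilon)$-competitive once $O(\log(2/\varepsilon))$ answers are true, independently of the length of the list. In the trade-off of [2], which uses fewer bits, consistency $5/3$ comes with robustness $5/2$.

## A Appendix

### A.1 Deferred proof from Section 2

*Proof of Lemma 2.* Let $\delta=\frac12\ln(1+\varepsilon)$ and $\theta=\delta/(2\Lambda)$, and define
$$\varphi(z)=\theta^{-1}\ln\big(1+2^{-k}e^{\theta z}\big).$$
The player sets $z_a=L_a-(1+\varepsilon)G$ and chooses $w_a=\varphi'(z_a)\in(0,1)$.

The function $\ln\varphi'$ is $\theta$-Lipschitz, and $z_a$ changes by at most $2\Lambda$ in a round. By the mean value theorem, $\varphi(z_a)$ increases by at most
$$w_a\big(e^{\delta}\ell_a-e^{-\delta}(1+\varepsilon)g\big)=e^\delta w_a(\ell_a-g).$$
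By (2), the sum $\sum_a\varphi(z_a)$ increases by at most $e^\delta E\le(1+\varepsilon)E$ per round. It is initially at most $1/\theta$. Since $\varphi(z)\ge(z-k/\theta)_+$, the lemma holds with $B=(k+1)/\theta$. ∎

### A.2 Deferred proofs from Section 4

*Proof of Lemma 4.* Choose $c_0<c$ and algorithms $A_1,\dots,A_N$ with $\min_iA_i\le c_0\,\mathrm{OPT}+\alpha_0$ on all inputs. Let $T$ be large enough that $cT-1>c_0(T+2)$. Put $\gamma=c(Q+N-1)/Q$.

Suppose that every list of $Q$ routines, at most $N$ of them distinct, has average loss greater than $\gamma$ on some $T$-phase. We use multiplicative weights [16] to build an input on which all the $A_i$ are too expensive. Fix $\theta>0$ so small that
$$(1-\theta Q\gamma)\,cT-1>c_0(T+2).\tag{6}$$

We maintain numbers $G_i$, initially zero. Let $\pi$ be the input built so far, let $Z=\sum_ie^{-\theta G_i}$, and let $u_i=e^{-\theta G_i}/Z$. Since $\sum_i\lfloor(Q+N-1)u_i\rfloor>Q-1$, there are integers $0\le q_i\le(Q+N-1)u_i$ with sum $Q$.

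Let $R_i$ be the routine that behaves as $A_i$ does after $\pi$. Apply the assumption to the list with $q_i$ copies of $R_i$. It gives a phase on which the losses $\ell_i$ of the $R_i$ satisfy $\sum_iq_i\ell_i>Q\gamma$. The truncated losses $g_i=\min\{\ell_i,Q\gamma\}$ still satisfy $\sum_iq_ig_i\ge Q\gamma$, because the $q_i$ are integers. Hence
$$\sum_iu_ig_i\ \ge\ \frac{Q\gamma}{Q+N-1}=c .$$
Append this phase to $\pi$, and add $g_i$ to $G_i$.

Since $e^{-x}\le1-x+x^2$ for $x\ge0$, this step multiplies $Z$ by
$$\sum_iu_ie^{-\theta g_i}\ \le\ 1-\theta(1-\theta Q\gamma)c\ \le\ e^{-\theta(1-\theta Q\gamma)c}.$$
After $t$ steps, every $i$ therefore has $G_i\ge(1-\theta Q\gamma)ct-(\ln N)/\theta$. The cost of $A_i$ is at least $TG_i-t$, whereas $\mathrm{OPT}\le t(T+2)$. For large $t$, inequality (6) contradicts the choice of the $A_i$. ∎

*Proof of Theorem 6.* (a) We adapt Berlekamp's three-candidate argument [6]. States and requests are bits, and $\mathrm{cost}(s,r,t)$ is $1/2$ if $s=r$ and $1$ otherwise. Call the second case a *mistake*. On $n$ requests, $n/2\le\mathrm{OPT}\le(n+1)/2$. The two constant algorithms show that $c(2)\le3/2$.

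Take three distinct answer strings and their algorithms, and let $n=3m$. Request the bit opposite to the majority of their three states, until one algorithm has made $2m$ mistakes. If this takes $t$ requests, at least $2t$ mistakes have been made in total. So $t\le3m$, and one of the other two algorithms has made at least $t-m$ mistakes. Contradict that algorithm on the remaining $3m-t$ requests. Two of the algorithms now have cost at least $5m/2$.

At the first position where their answer strings differ, both strings answer the same query. One of them thus contains a true answer. Letting $m\to\infty$ gives $\mathrm{Cr}(k,k-1)\ge5/3$.

(b) Restrict the requests to $K+1$ pages that include the initial cache. For a fixed input and a uniformly random answer string, the number of false answers is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality, it exceeds $\tau k$ with probability at most $e^{-2(\tau-1/2)^2k}$.

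Choose $n=\Omega(k)$ with $(K+1)^ne^{-2(\tau-1/2)^2k}<1$. By a union bound, some string $y$ contains at most $\tau k$ false answers about every input of length $n$. On one of these inputs $A_y$ faults $n$ times, while $\mathrm{OPT}\le\lceil n/K\rceil$. The additive constant is therefore at least $n(1-c/K)-c$.

(c) With non-adaptive queries, the string of true answers is within Hamming distance $\lfloor k/2\rfloor$ of $0^k$ or of $1^k$. The responder can thus always return one of these two strings. ∎

### A.3 Deferred proof from Section 5

*Proof of Theorem 7.* We prove the theorem with the factor $(1+\varepsilon)^7$ in place of $1+\varepsilon$, and with fewer than $42N/\varepsilon^3$ exceptions. Replacing $\varepsilon$ by $\varepsilon/14$ then gives the statement, since $(1+\varepsilon/14)^7\le1+\varepsilon$ and $42\cdot14^3<2^{17}$.

**The teams.** Choose $N_0$ with $c(N_0)\le(1+\varepsilon)\inf_Nc(N)$. It suffices to prove (ii) for $N\le N_0$ with the factor $(1+\varepsilon)^6$, because the case $N=N_0$ then covers all larger $N$. Let $J=\lceil\log(N_0/\varepsilon)\rceil$, and for $0\le j\le J$ define
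$$\gamma_j=(1+\varepsilon)\min_{N\le N_0}\Big(1+\frac{N-1}{2^j}\Big)c(N).$$
These numbers satisfy
$$1\le\gamma_{j+1}\le\gamma_j\le2\gamma_{j+1}.\tag{7}$$
Moreover, $\gamma_0\le(1+\varepsilon)c(1)$, and $\gamma_j\le(1+\varepsilon)^2c(N)$ whenever $N\le N_0$ and $2^j\ge N/\varepsilon$.

By Lemma 4, for one sufficiently large $T$ and each $j\le J$, there is a team of $2^j$ routines with average loss at most $\gamma_j$ on every $T$-phase. Call it team $j$. By (7), every routine of every team has loss at most $\Lambda=2^J\gamma_J$.

**The algorithms.** Set
$$\lambda=\frac2\varepsilon\ln(2p\Lambda)>1,\qquad t_0=\lceil8\lambda\Lambda/\varepsilon\rceil .$$
After $t$ phases, let $L_a$ be the total loss of the routines that processor $a$ has followed. Let $x_a=L_a/(t+t_0)$, which lies in $[0,\Lambda]$. The *level* of $a$ is the least $i$ with $x_a\ge(1+\varepsilon)\gamma_i$, or $J$ if there is no such $i$.

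For the next phase, sort the processors of level $i$ by $x_a$, and give them the routines of team $i$ in cyclic order. Each processor can simulate all the others, so it is a deterministic online algorithm.

Let $\ell_a$ be the loss of $a$ in this phase, and let $h=1/(t+t_0+1)$. The phase changes $x_a$ by $h(\ell_a-x_a)$. This change has absolute value at most $h\Lambda\le\varepsilon/(8\lambda)$.

A contiguous segment $S$ of the sorted order of level $i$ uses each position of the team at most $\lceil|S|/2^i\rceil$ times. Hence
$$\sum_{a\in S}\ell_a\ \le\ \gamma_i\,(|S|+2^i).\tag{8}$$

By (4), the final cost of processor $a$ is at most
$$TL_a=x_aT(t+t_0)\ \le\ x_a\cdot\mathrm{OPT}+\Lambda T(t_0+1).$$
The last term is at most $\alpha\log(2p)$, where $\alpha$ depends only on the system and on $\varepsilon$. It therefore remains to bound the numbers $x_a$.

**Proof of (i).** If $x_a\ge(1+\varepsilon)\gamma_0$, then $a$ follows the single routine of team 0, and $x_a$ decreases. Otherwise $x_a$ increases by at most $\varepsilon$. Thus $x_a\le(1+\varepsilon)^2\gamma_0\le(1+\varepsilon)^3c(1)$ at all times.

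**The potential for (ii).** Fix $j\le J$. Let $X=(1+\varepsilon)^2\gamma_j$ and $z_a=x_a/X$. Define
$$\omega(z)=\begin{cases}e^{\lambda(z-1)},&z\le1,\\ z^{-1/2},&z\ge1,\end{cases}
\qquad
f(z)=\begin{cases}\omega(z)/\lambda,&z\le1,\\ 1/\lambda+2(\sqrt z-1),&z\ge1,\end{cases}$$
so that $f'=\omega$. The potential is $\Phi=\sum_af(z_a)$.

Let $\delta=\varepsilon/8$. The function $\ln\omega$ is $\lambda$-Lipschitz, and $z_a$ changes by at most $\delta/\lambda$ in a phase. By the mean value theorem, the change of the potential satisfies
$$\Delta\Phi\ \le\ he^{\delta}\sum_a\omega(z_a)\Big(\frac{\ell_a}{X}-e^{-2\delta}z_a\Big).\tag{9}$$

Call a processor *low* if $z_a<1/(1+\varepsilon)$, and *high* otherwise. A low processor has $\omega(z_a)\le e^{-\lambda\varepsilon/2}=1/(2p\Lambda)$. Together, the low processors contribute at most 1 to the sum in (9), and at most 1 to $\Phi$.

A high processor has $x_a\ge(1+\varepsilon)\gamma_j$. Its level $i$ is therefore at most $j$, and it satisfies $x_a\ge(1+\varepsilon)\gamma_i$. Let $P_i$ be the set of high processors of level $i$, and suppose it is non-empty.

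Since $\omega$ is unimodal, each set $\{a\in P_i:\omega(z_a)>v\}$ is a contiguous segment of the sorted order. Apply (8) to these sets, and integrate over $v$ from 0 to $\max_{a\in P_i}\omega(z_a)$. This gives
$$\sum_{a\in P_i}\omega(z_a)\frac{\ell_a}{X}\ \le\ \frac{\gamma_i}{X}\sum_{a\in P_i}\omega(z_a)+2^i\,\frac{\gamma_i}{X}\max_{a\in P_i}\omega(z_a).$$

In the first term, we use $\gamma_i/X\le z_a/(1+\varepsilon)$. In the second, we use $\omega(z_a)\le z_a^{-1/2}\le\sqrt{X/\gamma_i}$. By (7), the second term is then at most
$$2^i\sqrt{\gamma_i/X}\ \le\ 2^i\sqrt{\gamma_i/\gamma_j}\ \le\ 2^{(i+j)/2}.$$
These bounds sum to at most $4\cdot2^j$ over $i\le j$. We also have $e^{-2\delta}-1/(1+\varepsilon)\ge\varepsilon/4$. Substituting into (9), and including the low processors, we obtain
$$\Delta\Phi\ \le\ he^\delta\Big(5\cdot2^j-\frac\varepsilon4\sum_{a\text{ high}}z_a\,\omega(z_a)\Big).$$

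High processors have $z_a\ge1/2$, and $f(z)\le2z\,\omega(z)$ for all $z\ge1/2$. The last sum is thus at least $(\Phi-1)/2$. Hence
$$\Delta\Phi\ \le\ \frac{he^\delta\varepsilon}{8}\,(\Phi^*-\Phi),\qquad\text{where }\ \Phi^*=1+\frac{40\cdot2^j}{\varepsilon}.$$
The coefficient $he^\delta\varepsilon/8$ lies in $(0,1)$. Initially all processors are low, so $\Phi\le1$. By induction, $\Phi\le\Phi^*$ after every phase.

**Counting the exceptions.** A processor with $z_a\ge(1+\varepsilon)^2$ has $f(z_a)>2\varepsilon$. The number of processors with $x_a\ge(1+\varepsilon)^4\gamma_j$ is therefore less than $\Phi^*/(2\varepsilon)\le21\cdot2^j/\varepsilon^2$.

Given $N\le N_0$, take $j=\lceil\log(N/\varepsilon)\rceil\le J$. Then $2^j<2N/\varepsilon$ and $\gamma_j\le(1+\varepsilon)^2c(N)$. So fewer than $42N/\varepsilon^3$ processors have $x_a>(1+\varepsilon)^6c(N)$. The algorithms do not depend on $j$, so this holds for all $N\le N_0$ simultaneously. ∎
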